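# Marginalized Weights Suffice for Online Reinforcement Learning, and Value Functions Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy learning relies on two tools: multi-step bootstrapping of value functions, and marginalized importance weights. We ask which of them can turn good coverage into sample-efficient online learning. We first show that value functions cannot. Suppose the optimal Q-function lies in a known class of size at most $2^H$, where $H$ is the horizon, and the greedy policies of the class have coverability $C$. Even with two actions, finding an $\varepsilon$-optimal policy can require $2^{\Omega(\sqrt{H\log(C/\varepsilon)})}$ episodes. The bound persists when every other policy has sub-exponential density ratios, and under that condition a multi-step algorithm matches it. We then show that a class of marginalized weights gives polynomial sample complexity with no value function at all.

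## 1 Introduction

An agent that cannot try every candidate policy must judge most candidates from data collected by others. Multi-step operators do so by correcting a few actions with importance sampling (IS) and then bootstrapping from a value function (Precup et al., 2000; Munos et al., 2016). Marginalized IS instead reweights by ratios of visitation distributions (Liu et al., 2018; Uehara et al., 2020). Tang et al. (2022) placed both methods in one family of operators, with the aim of bringing marginalized IS to online learning. They also found that learning the weights adds cost and instability. This raises a basic question: does an online learner need weights, or can value functions do the same job?

The natural setting for the question is *coverability*, which says that the candidate policies have bounded marginalized ratios against some unknown distribution. Polynomial sample complexity is known under coverability and a realizable value class, but each result makes a further assumption. Xie et al. (2023) assume Bellman completeness. Amortila et al. (2024a) assume a realizable weight class. Mhammedi et al. (2024) allow resets to visited states. To our knowledge, it has remained open whether value realizability alone is enough.

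We prove three results.

- Value realizability and coverability do not give polynomial sample complexity (Section 3).
- When all policies have sub-exponential ratios, the sample complexity with two actions is $2^{\Theta(\sqrt{H\log(C/\varepsilon)})}$, and multi-step operators attain it (Section 4).
- Weight realizability and coverability give polynomial sample complexity without a value class (Section 5).

Our results concern samples, and the algorithms are not computationally efficient. As in Xie et al. (2023), coverability is taken over the greedy policies of the value class. The lower bound also controls all other policies, but only up to exponential tails. It does not cover the variant that asks for a pointwise bound on the ratio of every policy. For that variant we obtain only the upper bounds.

## 2 Background

### 2.1 Markov decision processes

We consider episodic MDPs with disjoint finite layers $\mathcal X_1,\dots,\mathcal X_H$ and $A$ actions. Rewards are non-negative and sum to at most $1$ in each episode. Policies may be randomized and history-dependent unless called Markov. We write $J(\pi)$ for the expected return and $J^*$ for its maximum. An online learner runs whole episodes with policies of its choice and then outputs a policy. It knows neither the transitions nor the rewards.

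A *value class* $\mathcal F$ is a finite set of $[0,1]$-valued functions of state-action pairs. It is *realizable* if $Q^*\in\mathcal F$. Let $V_f(x)=\max_a f(x,a)$, with $V_f(x_{H+1})=0$. Let $\pi_f$ be the greedy policy of $f$, and let $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$.

### 2.2 Multi-step off-policy evaluation

The multi-step Bellman error of $f$ between layers $h<h'$ is
$$\Delta^f_{h,h'}(x)=\mathbb E_{\pi_f}\Big[V_f(x_h)-\sum_{t=h}^{h'-1}r_t-V_f(x_{h'})\;\Big|\;x_h=x\Big].\tag{1}$$
It vanishes for $f=Q^*$. Under uniformly random actions, multiplying the bracket by $\prod_{t=h}^{h'-1}A\,\mathbb I[a_t=\pi_f(x_t)]$ gives an unbiased estimate of absolute value at most $2A^{h'-h}$.

### 2.3 Marginalized importance sampling and coverability

Let $d_h^\pi$ be the law of $z_h=(x_h,a_h)$ under $\pi$. Given reference distributions $\mu_h$, let $w_h^\pi=d_h^\pi/\mu_h$. We use two conditions. Each asks for the existence of such $\mu_h$, which the learner does not know.

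- **(C1)** $w_h^\pi\le C$ for all $h$ and all $\pi$ in a given class $\Pi$.
- **(C2)** $d_h^\pi\ll\mu_h$ and $\mathbb E_{\mu_h}\exp(w_h^\pi/C)\le2$ for all $h$ and all policies $\pi$.

Condition (C1) is coverability. If it holds for all policies, then (C2) holds with constant $C/\ln 2$. Since $we^{-w/C}$ decreases for $w\ge C$, condition (C2) gives
$$d_h^\pi\{w_h^\pi>K\}\le 2Ke^{-K/C}\qquad\text{for }K\ge C.\tag{2}$$
By Jensen's inequality, (C2) and Eqn (2) also hold for the state marginals.

**Remarks on notation.** For a measure $d$ we write $d[g]=\sum_zd(z)g(z)$. For a Markov policy we write $g(x,\pi)=\sum_a\pi(a|x)g(x,a)$. Throughout, $\varepsilon,\delta\in(0,1)$, and $O(\cdot)$ hides only universal constants.

## 3 The Limits of Value Functions

**Theorem 1.** *There is a universal $H_0$ with the following property. Let $H\ge H_0$, $C\ge18$ and $\varepsilon\le1/8$, with $(8H)^3\le C/\varepsilon\le2^H$. There are a class $\mathcal F$ with $|\mathcal F|\le2^H$ and a family of two-action MDPs such that:*

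1. *In every MDP of the family, $Q^*\in\mathcal F$, (C1) holds for $\Pi_{\mathcal F}$, and (C2) holds.*
2. *For every learner that uses at most $2^{\frac16\sqrt{H\log_2(C/\varepsilon)}}$ episodes, there is an MDP in the family on which its output satisfies $J^*-J(\hat\pi)\ge2\varepsilon$ with probability at least $3/4$.*

Hence no bound polynomial in $C$, $H$, $A$, $\log|\mathcal F|$ and $1/\varepsilon$ is possible. One may take $\varepsilon$ constant and $C=O(H^3)$, or $C$ constant and $1/\varepsilon=O(H^3)$.

### 3.1 The hard MDPs

We start from a combination lock with a secret key. A plain lock has exponential coverability, because its state records the actions taken. We hide that record among random decoys. Decoys give the key a chance to survive wrong actions, and the final reward would then reveal it. We therefore use several stages, each of which thins the decoys. To stop the density ratios from multiplying across stages, each stage ends by deleting the true record. This deletion agrees with the Bellman equation of every key whose current block was not just played.

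Fix integers $k,L\ge1$ with $L(k+1)+1\le H$. Fix $p\in(0,1/2]$ and $\rho\in(0,1]$, and let $\eta=1/(2L)$. A *key* is $\theta=(\theta^1,\dots,\theta^L)$, with blocks $\theta^j\in\{0,1\}^k$.

**Trees and cells.** There is one tree of depth $0$, and every key is *alive* in it. No key is alive in the empty symbol $\bot$. A tree of depth $j$ is an array $Y=(Y[u])_{u\in\{0,1\}^k}$ whose entries are $\bot$ or trees of depth $j-1$. A key $\theta$ is alive in $Y$ if it is alive in $Y[\theta^j]$.

Let $R_0$ be the point mass on the tree of depth $0$. Under $R_j$ the entries are independent. Each is drawn from $R_{j-1}$ with probability $p(1-\eta)$ and equals $\bot$ otherwise. Any fixed key is alive under $R_j$ with probability $(p(1-\eta))^j$.

A *cell* of stage $j$ has a content, which is $\bot$ or a tree of depth $j-1$, and a binary *mark*. The decoy law is
$$B_j=\big((1-p)\delta_\bot+pR_{j-1}\big)\otimes\mathrm{Ber}(\eta).$$

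**States.** The layers are $(j,t)$ for $1\le j\le L$ and $0\le t\le k$, followed by a final layer $(L+1,0)$. A *regular* state in layer $(j,t)$ consists of an array $Z$ of stage-$j$ cells indexed by $\{0,1\}^t$ and a flag $e\in\{0,1\}$. Each layer also has a zero-reward absorbing sink and two *side* states, labelled by a bit. Any layers after the final one contain only the sink.

For a regular state, let $\alpha_\theta\in\{0,1\}$ indicate that $\theta$ is alive in the content of $Z[\theta^j_{1:t}]$. For a side state, let $\alpha_\theta$ be its bit.

**Transitions for key $\theta$.** Stage $j$ is entered with a tree $Y_{j-1}$. Its first array is the single *root cell* with content $Y_{j-1}$ and mark $1$, and its flag is $e=1$. An episode enters stage 1 with probability $\rho$ and starts in the sink otherwise.

1. At a regular state with $t<k$, action $a$ copies the array by setting $Z'[va]=Z[v]$ for all $v\in\{0,1\}^t$. The other $2^t$ cells are drawn independently from $B_j$. The flag becomes $e\,\mathbb I[a=\theta^j_{t+1}]$.
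2. At a regular state with $t=k$ and $e=0$, a *cleanup* takes place. The mark of $Z[\theta^j]$ is redrawn from $\mathrm{Ber}(\eta)$. Then $Y_j[u]$ is set to $\bot$ if $Z[u]$ has mark $1$, and to the content of $Z[u]$ otherwise. Stage $j+1$ is entered with $Y_j$.
3. At $t=k$, a side state or a regular state with $e=1$ moves to the side state with bit $\alpha_\theta\cdot\mathrm{Ber}(1-\eta)$.
4. At a side state with $t<k$, action $\theta^j_{t+1}$ keeps the bit. The other action redraws it from $\mathrm{Ber}(\beta_j)$, where $\beta_j=p(p(1-\eta))^{j-1}$.

The only reward is $\alpha_\theta$, paid in the final layer.

**Hiding the marks.** Call the marks and the flag the *hidden part* of a regular state. In each layer, let $\sigma$ partition a fixed set of labels into classes of size $N$, one for each possible hidden part. When a regular state is entered, its hidden part is replaced by a uniform label from the corresponding class.

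This defines an ordinary, fully observed MDP $M_{\theta,\sigma}$, because the label determines the hidden part. Its state space does not depend on $(\theta,\sigma)$.

### 3.2 Properties of the hard MDPs

The first property is that the optimal Q-function ignores the labels.

**Proposition 1.** *The optimal Q-function $f_\theta$ of $M_{\theta,\sigma}$ does not depend on $\sigma$. At regular states with $j\le L$ and $t<k$, its greedy action is $\theta^j_{t+1}$ if $\alpha_\theta=1$, and the other action if $\alpha_\theta=0$. The optimal value on entering stage 1 is at least $1/2$.*

We take $\mathcal F=\{f_\theta\}$, so $|\mathcal F|\le2^{kL}$. The coverability of the family depends on $1/p$ only linearly, although the decoys are thinned by $p^L$ in total.

**Proposition 2.** *If $C\ge\max\{18,\,32\rho H^2/p\}$, then every $M_{\theta,\sigma}$ satisfies (C1) for $\Pi_{\mathcal F}$ and (C2), with the same reference distributions.*

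Finally, a learner must either guess a whole block or wait for a rare decoy.

**Proposition 3.** *Draw $\theta$ and $\sigma$ uniformly. After $n$ episodes, the expected value of the learner's output, conditional on entering stage 1, is at most*
$$(n+1)\big(L2^{-k}+p^L\big)+H(n+1)^2/N.$$

Balancing $2^{-k}$ against $p^L$, subject to $kL\approx H$, gives Theorem 1. All proofs are in Appendix A.

**Related work on lower bounds.** Hiding information in a random partition that the value function ignores is the device of Foster et al. (2022) for offline RL. Jia et al. (2024) proved offline lower bounds with trajectory data. In those problems the learner cannot choose its data. Online lower bounds for learning with only a policy class appear in Jia et al. (2023) and Krishnamurthy et al. (2025). The additional difficulty here is that the learner can test the Bellman equation of every candidate under any policy it likes.

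## 4 Multi-step Operators Attain the Limit

Whole-trajectory IS costs about $A^H$ episodes. We now show that coverage reduces this exponent to its square root, up to logarithms.

### 4.1 Increasingly optimistic policies

Fix $k\le H$. Split the horizon into $L=\lceil H/k\rceil$ windows that start at $h_j=(j-1)k+1$, and let $h_{L+1}=H+1$. Set
$$\tau=\frac{\varepsilon}{20L},\qquad K=\Big(\frac{4CL}{\tau}\Big)^2,\qquad q_j=\Big(\frac\tau K\Big)^{j-1},\qquad\zeta=\tau q_L.$$

For a non-empty $\mathcal V\subseteq\mathcal F$, let $\nu_j(\cdot|x)$ maximize $\sum_f\nu(f)V_f(x)$ over distributions on $\mathcal V$ with $\nu(f)\le1/(q_j|\mathcal V|)$. Thus $\nu_j$ selects the most optimistic $q_j$-fraction of $\mathcal V$ at $x$. At the start of window $j$, the policy $\pi_{\mathcal V}$ draws $f\sim\nu_j(\cdot|x_{h_j})$. It follows $\pi_f$ until the window ends. Define
$$v(f)=\mathbb E\,V_f(x_1),\qquad \mathcal E_j(f)=\mathbb E_{\pi_{\mathcal V}}\Big[q_j|\mathcal V|\,\nu_j(f|x_{h_j})\,\Delta^f_{h_j,h_{j+1}}(x_{h_j})\Big].$$
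The factor in front of $\Delta^f$ lies in $[0,1]$, so $\mathcal E_j(f)\le1$.

**Proposition 4.** *Under (C2), with averages taken uniformly over $\mathcal V$,*
$$\operatorname{avg}_f v(f)\le J(\pi_{\mathcal V})+2L\tau+\sum_{j=1}^Lq_j^{-1}\operatorname{avg}_f\mathcal E_j(f).$$

The reason is that, under coverage, the state at the end of a window says little about which $f$ was followed. A modest increase in optimism therefore makes up for drawing a new one.

### 4.2 The algorithm

**Algorithm 1.** Start with $\mathcal V=\mathcal F$, and repeat the following until $\mathcal V$ is empty.

1. Use fresh episodes to estimate $J(\pi_{\mathcal V})$, all $v(f)$ and all $\mathcal E_j(f)$ to accuracy $\zeta$. For $\mathcal E_j$, follow $\pi_{\mathcal V}$ up to layer $h_j$, then act uniformly and apply the IS estimate of Eqn (1).
2. Remove every $f$ with $\hat{\mathcal E}_j(f)>\zeta$ for some $j$, or with $\hat v(f)\le\hat J(\pi_{\mathcal V})+\varepsilon/2$.

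Output the policy $\pi_{\mathcal V}$ with the largest $\hat J$ over all rounds.

**Theorem 2.** *Suppose $Q^*\in\mathcal F$ and (C2) holds. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after at most*
$$A^{2k}\,(2CH/\varepsilon)^{O(\lceil H/k\rceil)}\,\log^2(2|\mathcal F|/\delta)$$
*episodes.*

Taking $k=\lceil\sqrt{H\log_2(C/\varepsilon)}\rceil$ matches Theorem 1.

**Corollary 1.** *In the parameter range of Theorem 1, consider two-action problems with $Q^*\in\mathcal F$, $|\mathcal F|\le2^H$ and (C2). The minimax number of episodes needed for an $\varepsilon$-optimal policy with probability $2/3$ is*
$$2^{\Theta\left(\sqrt{H\log(C/\varepsilon)}\right)}.$$
*The same holds if (C1) for $\Pi_{\mathcal F}$ is also assumed.*

**Remarks on the trade-off.** The factor $A^{2k}$ pays for the variance of $k$-step IS. The other factor pays for bootstrapping $H/k$ times. Up to the constant in the exponent, no algorithm improves on the best balance between the two. Elimination by average Bellman errors is due to Jiang et al. (2017), whose bound depends on the Bellman rank. Here Proposition 4 takes the place of the rank condition.

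## 5 Learning with Marginalized Weights Alone

Let $\Pi$ be any finite class of Markov policies. A finite class $\mathcal W$ of $[0,\infty]$-valued functions is *realizable* if, for all $\pi,\pi'\in\Pi$ and all $h$, some $w\in\mathcal W$ equals $d_h^{\pi'}/d_h^\pi$ wherever the two are not both zero. This is the pairwise ratio assumption of Amortila et al. (2024a). They also assume a realizable value class, which we drop.

### 5.1 Certifying weights by their balance residual

Suppose $\pi_1,\dots,\pi_m\in\Pi$ have been run, and let $D_h=\sum_{i\le m}d_h^{\pi_i}$. With $1/0=\infty$ and $1/\infty=0$, define
$$\mathcal U_m=\Big\{\frac1{w_1+\dots+w_m}:w_i\in\mathcal W\Big\},\qquad\bar{\mathcal U}_m=\{\min(u,1):u\in\mathcal U_m\},$$
$$\mathcal G_m=\{\mathbb I[\omega>u]:\omega\in\bar{\mathcal U}_m,\ u\in\mathcal U_m\}\cup\{1\}.$$
For $\pi\in\Pi$ and weights $\omega=(\omega_1,\dots,\omega_H)\in\bar{\mathcal U}_m^H$, set $\omega_0\equiv1/m$ and
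$$E_h(g)=\sum_{i\le m}\mathbb E_{\pi_i}\big[\omega_h(z_h)g(z_h)-\omega_{h-1}(z_{h-1})g(x_h,\pi)\big],\qquad\mathcal L(\pi,\omega)=\sum_h\max_{g\in\mathcal G_m}|E_h(g)|.$$

**Proposition 5.** *Suppose $\mathcal W$ is realizable, and let $\pi\in\Pi$.*

1. *For all $\omega$ and $h$, $\ \|\omega_hD_h-d_h^\pi\|_1\le3\mathcal L(\pi,\omega)$.*
2. *Some $\omega$ satisfies $\mathcal L(\pi,\omega)\le2\sum_h\|(d_h^\pi-D_h)^+\|_1$.*

Neither part assumes that the data cover $\pi$. A small residual certifies the weights. If no weights have a small residual, then $\pi$ reaches a region that the data have missed.

### 5.2 The algorithm

**Algorithm 2.** Let $\tau=\varepsilon/(26H)$ and pick any $\pi_1\in\Pi$. In round $m$, run $\pi_m$ for $n$ episodes. Form $\hat{\mathcal L}$ by replacing each $\mathbb E_{\pi_i}$ with its empirical average.

- If some $\pi$ has $\min_\omega\hat{\mathcal L}(\pi,\omega)>3\tau$, set $\pi_{m+1}=\pi$ and continue.
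- Otherwise, use the minimizing weights of each $\pi$ to compute $\hat J(\pi)=\sum_{h,i}\hat{\mathbb E}_{\pi_i}[\omega_h(z_h)r_h]$, and output a maximizer of $\hat J$.

**Theorem 3.** *Suppose $\mathcal W$ is realizable and (C1) holds for $\Pi$. For a suitable $n$, with probability at least $1-\delta$, Algorithm 2 stops after*
$$O\big(C^3H^{10}\varepsilon^{-5}\log(2|\Pi||\mathcal W|/\delta)\big)$$
*episodes, and $|\hat J(\pi)-J(\pi)|\le\varepsilon/2$ for every $\pi\in\Pi$. In particular, its output is $\varepsilon$-optimal within $\Pi$.*

We have not optimized the exponents. Theorem 3 is consistent with Theorem 1 because the ratios in $M_{\theta,\sigma}$ depend on the marks, and hence on $\sigma$. A weight class must model exactly the information that $Q^*$ ignores.

**Related ideas.** Tang et al. (2022) bound the contraction rate of a marginalized operator by an $L^1$ balance residual. Our test functions are the classical Scheffé sets (Devroye and Lugosi, 2001). Van der Laan and Kallus (2026) evaluate a fixed policy offline from a ratio class, without a critic class or completeness. Huang et al. (2023) and Amortila et al. (2024b) explore by density estimation under additional structure on the transitions. The potential that bounds our number of rounds is the cumulative reachability of Xie et al. (2023).

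## 6 Conclusion

Under coverability, marginalized weights give polynomial online learning without value functions. Value functions without weights do not. When the ratios of all policies have exponential tails, the cost of using values alone is exponential in $\sqrt{H\log(C/\varepsilon)}$, and multi-step operators achieve it.

Two questions remain. One is whether a pointwise ratio bound for every policy improves on Theorem 2. The other is whether Algorithm 2 has a computationally efficient counterpart.

## Appendix A: Proof of theoretical results

### A.1 Proof of Proposition 1

Outside the sink, the bit $\alpha_\theta$ evolves in the same way at regular and side states.

- For $t<k$, action $\theta^j_{t+1}$ preserves it. At a regular state, the other action places a fresh cell at index $\theta^j_{1:t+1}$, so the new bit is $\mathrm{Ber}(\beta_j)$, as in rule 4.
- For $t=k$, the bit is multiplied by an independent $\mathrm{Ber}(1-\eta)$. In a cleanup this holds because the mark at $\theta^j$ is redrawn.

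So $\alpha_\theta$ is a controlled two-state Markov chain that determines the reward. By backward induction, $Q^*$ is the optimal Q-function of this chain. The bit is a function of the visible contents, so $Q^*$ does not depend on $\sigma$.

The gap between the values of bits $1$ and $0$ equals $1$ in the final layer. While the gap is positive, the unique optimal action at $t<k$ keeps bit $1$ and redraws bit $0$. Each backward step multiplies the gap by $1-\beta_j$ or $1-\eta$, so it stays positive. Finally, playing $\theta$ throughout earns $(1-\eta)^L\ge1/2$. ∎

### A.2 Proof of Proposition 2

Fix a policy and condition on entering stage 1. Consider a stage $j$. Let $w_t(Z)$ be the probability of being at a regular state with array $Z$ in layer $(j,t)$, divided by $B_j^{\otimes2^t}(Z)$.

Write an array of the next layer as $(Z^0,Z^1)$, split by the last bit of the index. Let $\pi_t(a|Z)$ be the conditional probability of action $a$ given the current array. Fresh cells are independent of the past, so
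$$w_{t+1}(Z^0,Z^1)=w_t(Z^0)\pi_t(0|Z^0)+w_t(Z^1)\pi_t(1|Z^1).\tag{3}$$

**Lemma 1.** *Let $w_0,\dots,w_k$ satisfy Eqn (3). Fix $s>0$, and let $\psi_t=\mathbb E\,e^{sw_t}-1$ under $B_j^{\otimes 2^t}$.*

*(a) If $\psi_0\le1/(2k)$, then $\psi_t\le1/k$ for all $t\le k$.*

*(b) If the actions are fixed in advance, or follow the greedy rule of a key $\theta'$ applied to the array, then $\max w_t\le(t+1)\max w_0$.*

*Proof.* (a) Let $\psi^a=\mathbb E\,e^{sw_t\pi_t(a|\cdot)}-1$. The function $e^x-1$ is superadditive on $[0,\infty)$, so $\psi^0+\psi^1\le\psi_t$. The two halves are independent under the product law. Hence
$$\psi_{t+1}=(1+\psi^0)(1+\psi^1)-1\le\psi_t+\psi_t^2/4.$$
This gives $1/\psi_{t+1}\ge1/\psi_t-1/4$, and so $1/\psi_t\ge2k-k/4\ge k$.

(b) For fixed actions, Eqn (3) has only one term. For the greedy rule, let $c$ be the next bit of $\theta'$. Then
$$w_{t+1}(Z^0,Z^1)=w_t(Z^c)\,\mathbb I[\alpha_{\theta'}(Z^c)=1]+w_t(Z^{1-c})\,\mathbb I[\alpha_{\theta'}(Z^{1-c})=0],$$
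and the new array has bit $\alpha_{\theta'}(Z^c)$. So the maximum of $w_t$ over arrays with bit $0$ does not increase. The maximum over arrays with bit $1$ therefore increases by at most $\max w_0$ per step. ∎

**Cleanup forgets the earlier stages.** Let $y_j(Y)$ be the probability of entering stage $j+1$ with tree $Y$, divided by $R_j(Y)$. We claim that
$$\mathbb E_{R_j}e^{y_j/(4k)}-1\le\frac1k\ \text{ for every policy},\qquad y_j\le2(k+1)\ \text{ for policies in }\Pi_{\mathcal F}.\tag{4}$$
Both bounds hold for $y_0=1$.

For $j\ge1$, define a *shadow* array by replacing the root cell, wherever it has been copied to, with a cell of content $\bot$ and an independent $\mathrm{Ber}(\eta)$ mark. The shadow obeys the same copying rule. Its densities $\tilde w_t$ therefore satisfy Eqn (3), with action probabilities conditioned on the shadow. Moreover $\tilde w_0\le\mathbb I[\text{content}=\bot]/(1-p)\le2$.

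For $s=1/(4k)$ we have $\psi_0\le(1-p)(e^{s/(1-p)}-1)\le2s$. Lemma 1(a) gives $\mathbb E\,e^{\tilde w_k/(4k)}-1\le1/k$.

For the greedy policy of $\theta'$, condition on $Y_{j-1}$. If $\theta'$ is alive in it, the policy plays the fixed block $\theta'^j$. If not, the real and shadow arrays always have the same bit $\alpha_{\theta'}$, so the policy follows the greedy rule on the shadow. In both cases Lemma 1(b) gives $\tilde w_k\le2(k+1)$.

A cleanup occurs only when the block played differs from $\theta^j$. The root cell then keeps its mark $1$ and is deleted, so the real and shadow arrays produce the same tree. The cleanup kernel maps $B_j^{\otimes2^k}$ to $R_j$. Hence $y_j$ is at most the conditional expectation of $\tilde w_k$ given the output of this kernel. Jensen's inequality proves Eqn (4).

**The real arrays.** In layer $(j,0)$, including the final layer, $w_0=y_{j-1}(Y)/(p\eta)$ on marked cells with content $Y\ne\bot$, and $w_0=0$ elsewhere. For $s=p\eta/(4k)$, Eqn (4) gives $\psi_0\le p\eta/k\le1/(2k)$. By Lemma 1, in every layer,
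$$\mathbb E\exp\Big(\frac{p\,w_t}{8kL}\Big)\le2\ \text{ for every policy},\qquad w_t\le\frac{4L(k+1)^2}p\le\frac{4H^2}p\ \text{ for policies in }\Pi_{\mathcal F}.$$

**The reference distribution.** With probability $1/2$, draw a regular state with array law $B_j^{\otimes2^t}$, a uniform flag and a uniform compatible label. Otherwise draw uniformly from the sink and the two side states. Draw the action uniformly.

Now remove the conditioning on entering stage 1. The ratio is at most $8\rho w_t$ at regular states and at most $12$ elsewhere. This proves (C1). For (C2), note that $8\rho/C\le p/(4H^2)\le p/(8kL)$ and $e^{12/C}\le2$. In layers that contain only the sink, the ratio against uniform actions is at most $2$. ∎

### A.3 Proof of Proposition 3

Append one test episode that enters stage 1 and runs the learner's output. We bound the probability that it earns reward $1$.

**Removing the labels.** Condition on the entire past, including hidden parts, and suppose that no label has repeated within a layer. The partition of a layer is then uniform among those consistent with its at most $n$ used labels. The next label is a used one with probability at most $n/N$. Otherwise, by symmetry, it is uniform on the unused labels.

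An independent uniform label has these same two properties. So we may replace all labels by independent uniform ones, at a total variation cost of at most $H(n+1)^2/N$. The labels then act only as private randomness for the learner.

**A null process.** Define a process that always performs the cleanup, never redraws a mark, and pays no reward. It does not depend on $\theta$. Let $G_\theta$ be the event that, in one of the $n+1$ episodes, some stage $j$ is played with block $\theta^j$, or $\theta$ is alive in $Y_L$.

Before a cleanup, and given the visible history, the marks of all cells other than the root cell are independent $\mathrm{Ber}(\eta)$. If the block played is not $\theta^j$, then $Z[\theta^j]$ is such a cell. Redrawing its mark therefore leaves the law of the next observation unchanged. The process with key $\theta$ can thus be coupled with the null process so that observations and rewards agree until $G_\theta$ occurs. The test episode earns reward with probability at most $\mathbb P_{\rm null}(G_\theta)$.

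Under the null process, $\theta$ is uniform and independent of everything else. Each block is played with probability at most $2^{-k}$. Every non-empty entry of $Y_L$ comes from one of the $2^k-1$ cells drawn from $B_L$. The actions affect only the positions of these cells, and $\theta^L$ is a uniform position. So $\theta$ is alive in $Y_L$ with probability at most $\beta_L\le p^L$. A union bound completes the proof. ∎

### A.4 Proof of Theorem 1

Set $\rho=8\varepsilon$ and $p=256\varepsilon H^2/C$. Then $p\le1/2$ and $32\rho H^2/p=C$. Since $C/\varepsilon\ge(8H)^3$,
$$1/p\ge\tfrac14(C/\varepsilon)^{1/3}\ge(C/\varepsilon)^{1/6}.$$
Let $\Lambda=\sqrt{H\log_2(C/\varepsilon)}$ and $s=\sqrt{H\log_2(1/p)}$. Then $\sqrt H\le s\le H$ and $\Lambda\le\sqrt6\,s$.

Take $k=\lfloor s/2\rfloor$ and $L=\lfloor(H-1)/(k+1)\rfloor$. Propositions 1 and 2 give part 1.

For large $H$ we have $H/(2s)\le L\le2s$, and therefore
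$$L2^{-k}+p^L\le(4s+1)2^{-s/2}.$$
Let $n=\lfloor2^{\Lambda/6}\rfloor\le2^{0.41s}$ and $N=32H(n+1)^2$. For $H\ge H_0$, the bound in Proposition 3 is at most $1/16$.

Hence, for some $(\theta,\sigma)$, the expected value of the output on entering stage 1 is at most $1/16$. By Markov's inequality, that value is at most $1/4$ with probability at least $3/4$. The optimal value is at least $1/2$, so on this event $J^*-J(\hat\pi)\ge\rho/4=2\varepsilon$. ∎

### A.5 Proof of Proposition 4

Let $f_j$ be the function drawn in window $j$, and let $\Psi_j(x)=\sum_f\nu_j(f|x)V_f(x)$. We first show that, for $j<L$,
$$\mathbb E\,V_{f_j}(x_{h_{j+1}})\le\mathbb E\,\Psi_{j+1}(x_{h_{j+1}})+2\tau.\tag{5}$$

Let $P(f,x)$ be the joint law of $(f_j,x_{h_{j+1}})$, and let $\mu$ be the state marginal of $\mu_{h_{j+1}}$. Let $d^f$ be the law of $x_{h_{j+1}}$ under the policy that follows $\pi_{\mathcal V}$ up to layer $h_j$ and then $\pi_f$. The cap on $\nu_j$ gives
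$$P(f,x)\le\frac{d^f(x)}{q_j|\mathcal V|}.$$

Call $(f,x)$ *bad* if $P(x)<\tau\mu(x)$ or $d^f(x)>K\mu(x)$. The first case has probability at most $\tau$. By Eqn (2), the second has probability at most $2Ke^{-K/C}/q_j$. Our choice of $K$ gives
$$\ln2+L\ln(K/\tau)\le\ln2+3L\ln(4CL/\tau)\le13CL^2/\tau\le K/C.$$
So $2e^{-K/C}\le(\tau/K)^L\le q_j\tau/K$, and the second case also has probability at most $\tau$.

A pair of positive probability that is not bad satisfies
$$P(f|x)\le\frac K{\tau q_j|\mathcal V|}=\frac1{q_{j+1}|\mathcal V|}.$$
For each $x$, the restriction of $P(\cdot|x)$ to such pairs can be extended to a distribution with the same cap. Since $V_f\ge0$, it contributes at most $\Psi_{j+1}(x)$. Bad pairs contribute at most $2\tau$ in total. This proves Eqn (5).

By the definition of $\mathcal E_j$,
$$\mathbb E\,\Psi_j(x_{h_j})=\mathbb E\sum_{h_j\le t<h_{j+1}}r_t+\mathbb E\,V_{f_j}(x_{h_{j+1}})+q_j^{-1}\operatorname{avg}_f\mathcal E_j(f).$$
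Sum over $j$, and use Eqn (5), $V_f(x_{H+1})=0$ and $\mathbb E\,\Psi_1(x_1)=\operatorname{avg}_fv(f)$. ∎

### A.6 Proof of Theorem 2

In each round, use $L+1$ batches of $O(A^{2k}\zeta^{-2}\log(2L|\mathcal F|/\delta))$ episodes. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all estimates in the first $|\mathcal F|$ rounds are within $\zeta$ of their targets. We work on this event.

Every round removes at least a $\zeta$-fraction of $\mathcal V$. Suppose it did not. Each survivor has $\mathcal E_j(f)\le2\zeta$ for all $j$, and $1\ge v(f)>J(\pi_{\mathcal V})+\varepsilon/2-2\zeta$. Therefore
$$\operatorname{avg}_f\mathcal E_j(f)\le3\zeta,\qquad\operatorname{avg}_fv(f)\ge J(\pi_{\mathcal V})+\varepsilon/2-3\zeta.$$
Proposition 4 then gives $\varepsilon/2\le3\zeta+5L\tau\le8L\tau=0.4\varepsilon$, a contradiction.

So there are at most $\min\{|\mathcal F|,\,1+\zeta^{-1}\ln|\mathcal F|\}$ rounds. The episode bound follows from $\zeta^{-1}\le(K/\tau)^L=(2CH/\varepsilon)^{O(L)}$.

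Since $\mathcal E_j(Q^*)=0$, the function $Q^*$ can be removed only by the second test. In the round where this happens, $J(\pi_{\mathcal V})\ge J^*-\varepsilon/2-2\zeta$. Selecting the largest estimate loses at most another $2\zeta$, and $4\zeta\le\varepsilon/2$. ∎

### A.7 Proof of Proposition 5

Choose $w_i\in\mathcal W$ representing $d_h^{\pi_i}/d_h^\pi$, and let $u_h=1/\sum_iw_i\in\mathcal U_m$. Then $u_h=d_h^\pi/D_h$ wherever $d_h^\pi+D_h>0$.

Write $\xi_h=\omega_hD_h-d_h^\pi$ and $\xi_0=0$. Let $(P^\pi g)(z)=\mathbb E[g(x_h,\pi)\mid z_{h-1}=z]$. The true visitation distributions satisfy the balance equations, so
$$E_h(g)=\xi_h[g]-\xi_{h-1}[P^\pi g].\tag{6}$$

*Part 1.* Take $g=\mathbb I[\omega_h>u_h]\in\mathcal G_m$. Where $D_h>0$, this is the indicator of $\xi_h>0$. Where $D_h=0<d_h^\pi$, we have $u_h=\infty$, so $g=0$, and also $\xi_h<0$. Hence $\xi_h[g]=\|\xi_h^+\|_1$.

Since $0\le P^\pi g\le1$, Eqn (6) gives
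$$\|\xi_h^+\|_1\le|E_h(g)|+\|\xi_{h-1}^+\|_1,$$
and so $\|\xi_h^+\|_1\le\mathcal L$. Taking $g=1$ and summing over layers gives $|\xi_h[1]|\le\mathcal L$. Therefore $\|\xi_h\|_1=2\|\xi_h^+\|_1-\xi_h[1]\le3\mathcal L$.

*Part 2.* Take $\omega_h=\min(u_h,1)$. Then $\xi_h=-(d_h^\pi-D_h)^+$. Eqn (6) gives $|E_h(g)|\le\|\xi_h\|_1+\|\xi_{h-1}\|_1$, and we sum over $h$. ∎

### A.8 Proof of Theorem 3

Let $M=\lceil HC/\tau\rceil$ and
$$n=\Big\lceil8MH^2\tau^{-2}\ln\big(6MH|\Pi||\mathcal W|^{4M}/\delta\big)\Big\rceil.$$

**Estimation.** Over all $m\le M$, there are at most $3MH|\Pi||\mathcal W|^{4M}$ statistics of the form $\hat E_h(g)$ or $\sum_i\hat{\mathbb E}_{\pi_i}[\omega_hr_h]$. The functions that define them range over classes fixed in advance.

Each $\pi_i$ is chosen before its own episodes are drawn. So $n$ times the error of a statistic is a sum of at most $Mn$ martingale differences bounded by $2$. By Azuma's inequality, with probability at least $1-\delta$, every error is at most $\tau/H$. On this event, every $\hat{\mathcal L}$ and every $\hat J$ is within $\tau$ of its population version.

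**Number of rounds.** If $\pi$ is added, then $\min_\omega\mathcal L(\pi,\omega)>2\tau$. By part 2 of Proposition 5, $\sum_h\|(d_h^\pi-D_h)^+\|_1>\tau$. The potential
$$\sum_h\sum_z\max_{i\le m}d_h^{\pi_i}(z)$$
therefore increases by more than $\tau$. It starts at $H$ and is at most $HC$ by (C1). So the algorithm stops within $M$ rounds.

**Accuracy.** At termination, the chosen weights of every $\pi$ satisfy $\mathcal L\le4\tau$. Part 1 of Proposition 5 gives
$$|\hat J(\pi)-J(\pi)|\le\tau+12H\tau\le\varepsilon/2.$$
The number of episodes is at most $Mn=O\big(M^3H^2\tau^{-2}\log(2|\Pi||\mathcal W|/\delta)\big)$. Substituting $\tau=\varepsilon/(26H)$ gives the stated bound. ∎
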